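# Convex Polynomial Approximation of Smooth Multivariate Pickands Dependence Functions with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric estimate of a multivariate Pickands dependence function can be regularized by projecting it onto convex polynomials that obey the usual lower and upper bounds. We determine the exponent of the degree that this requires. In any fixed dimension, a Pickands dependence function with $r\ge2$ derivatives on the closed simplex is approximated by such polynomials of degree $k$ with uniform error $O(k^{-r+\eta})$, for every $\eta>0$. Strict convexity is not assumed, and the exponent $r$ cannot be improved even without constraints. Consequently, if the pilot estimator satisfies a functional central limit theorem, a degree $n^b$ with $b>1/(2r)$ gives the same limit law as the exact projection, and $b<1/(2r)$ does not suffice in general. The choice of constraints matters. Polynomials that are themselves Pickands dependence functions can be limited to the rate $k^{-2}$ for every $r<d-1$, where $d\ge4$ is the dimension. Enforcing convexity by diagonal dominance makes the estimator inconsistent for the logistic model when $d\ge5$.

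## 1 Introduction and background

The joint risk of extreme rainfall at several stations depends on the dependence among the componentwise maxima. For a $d$-dimensional max-stable vector, this dependence is described by the copula $\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$, where
$$
\ell(x)=\int_{\mathcal S}\max_{1\le i\le d}x_iv_i\,H(\mathrm dv),\qquad x\in[0,\infty)^d. \tag{1.1}
$$
Here $\mathcal S=\{w\in[0,1]^d:\sum_iw_i=1\}$, and the spectral measure $H$ satisfies $\int v_i\,H(\mathrm dv)=1$ for each $i$. The Pickands dependence function $A$ is the restriction of $\ell$ to $\mathcal S$. It belongs to the class $\mathcal A$ defined by two conditions:

- (C1) $A$ is convex;
- (C2) $\max_iw_i\le A(w)\le1$ for all $w\in\mathcal S$.

For $d\ge3$, some members of $\mathcal A$ are not of the form (1.1).

Nonparametric estimators usually violate these conditions. Fils-Villetard et al. (2008) restore them by projecting a pilot estimator onto a finite-dimensional constrained family. Gudendorf and Segers (2012) do so in arbitrary dimension, with spectral measures on a grid of mesh $o(n^{-1/2})$, where $n$ is the sample size. To obtain a smaller problem, Marcon et al. (2017) use polynomials in Bernstein form and ask only for (C1)–(C2), enforcing convexity through diagonal dominance.

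The theory for this last method rests on an approximation error of order $k^{-1/2}$ at degree $k$. It requires $k/n\to\infty$, together with a diagonal dominance condition on the true $A$. Marcon et al. leave open what happens without that condition, and they conjecture that smoothness of $A$ permits lower degrees. Since there are $p_k=\binom{k+d-1}{d-1}$ coefficients, the answer decides whether polynomials reduce the size of the problem at all.

Without constraints, a function with $r$ derivatives is approximated at the Jackson rate $k^{-r}$. In one variable, convex polynomials attain the same rate for convex functions; see Kopotun et al. (2011). For convex functions of several variables, Shvedov (1982) proved a first-order estimate, and Bondarenko et al. (2026) recently proved a second-order estimate on the ball. For higher orders, one can add a quadratic to an unconstrained approximant, as in Shisha (1965), but this loses two derivatives.

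We show that for Pickands dependence functions with $r\ge2$ derivatives on the closed simplex, conditions (C1)–(C2) cost nothing in the exponent, in any fixed dimension. This yields the limit law of the projection estimator at the smallest possible exponent of the degree. We also show that the conclusion fails under two stronger sets of constraints.

We write $C^r$ for the functions with $\lfloor r\rfloor$ continuous derivatives, the highest being Hölder of order $r-\lfloor r\rfloor$ if $r$ is not an integer. The uniform and $L^2$ norms on $\mathcal S$ are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. The unit vectors are $\mathbf u_1,\dots,\mathbf u_d$, and $D^2G[\xi]$ is the second derivative of $G$ in the direction $\xi$. The arrow $\leadsto$ denotes weak convergence. We use the inequalities of Markov, Bernstein and Landau–Kolmogorov in their standard forms (DeVore and Lorentz, 1993).

Section 2 contains the approximation results and Section 3 their consequences for estimation. Proofs are in the appendix.

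## 2 Approximation by constrained polynomials

### 2.1 Shape-preserving polynomials on the simplex

Let $\mathcal P_k$ be the set of polynomials of total degree at most $k$ that belong to $\mathcal A$. These sets are nested, compact and convex.

**Theorem 2.1.** *Let $d\ge2$, $r\ge2$, $M>0$ and $\eta>0$. There is a constant $C=C(d,r,M,\eta)$ such that every Pickands dependence function $A$ with $\|A\|_{C^r(\mathcal S)}\le M$ satisfies*
$$
\min_{P\in\mathcal P_k}\|P-A\|_\infty\le Ck^{-r+\eta},\qquad k\ge1 .
$$

The proof uses more than the convexity of $A$. By (1.1) and homogeneity, on the open orthant,
$$
D^2\ell(x)[\xi]=\sum_{i<j}a_{ij}(x)\Big(\frac{\xi_i}{x_i}-\frac{\xi_j}{x_j}\Big)^2,\qquad a_{ij}=-x_ix_j\,\partial_i\partial_j\ell\ge0. \tag{2.1}
$$
The weight $a_{ij}$ is the density of spectral mass for which $i$ and $j$ tie for the maximum in (1.1). It is nonincreasing in every other coordinate.

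Smoothing with a signed kernel of high order is accurate, but it can make these weights negative. Where a pair carries little mass, we smooth that mass with a positive kernel instead, which costs little. Where it carries much mass, we add a small function that moves curvature towards the zeros of $a_{ij}$. Monotonicity allows both operations to be carried out for all pairs at once, up to the boundary of the simplex.

The exponent in Theorem 2.1 is optimal.

**Proposition 2.2.** *For every $d\ge2$ and $r\ge2$, there is a Pickands dependence function in $C^r(\mathcal S)$ whose $L^2$ distance to the space of all polynomials of degree at most $k$ is not $O(k^{-r-\eta})$ for any $\eta>0$.*

### 2.2 Stronger constraints

The polynomials in Theorem 2.1 need not have a representation (1.1). In general this cannot be avoided.

**Proposition 2.3.** *Let $d\ge4$. There are a constant $c>0$ and a Pickands dependence function $A$, belonging to $C^r(\mathcal S)$ for every $r<d-1$, such that $\|P-A\|_2\ge ck^{-2}$ for every $k\ge1$ and every polynomial Pickands dependence function $P$ of degree at most $k$.*

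The mechanism is the one known for multiply monotone approximation in one variable (Konovalov and Leviatan, 2003): a positive polynomial density cannot concentrate on a strip much narrower than $1/k$.

Next, let $\mathcal A_k\subseteq\mathcal P_k$ be the family used by Marcon et al. (2017). In the coordinates $w_1,\dots,w_{d-1}$, they require every matrix coefficient in the Bernstein expansion of the Hessian to be weakly diagonally dominant, with nonnegative diagonal.

**Proposition 2.4.** *Let $d\ge5$ and $A(w)=(\sum_iw_i^{1/\alpha})^\alpha$ with $0<\alpha<1$. Then $A$ has positive $L^2$ distance from $\bigcup_k\mathcal A_k$.*

An estimator with values in $\mathcal A_k$ is therefore inconsistent for this model, however the degree is chosen. To remove the condition on $A$, the constraints must be changed.

## 3 Projection estimator

Given a pilot estimator $\widehat A_n$, let $\widetilde A_{n,k}$ and $\widetilde A_n$ be its $L^2$ projections onto $\mathcal P_k$ and $\mathcal A$. Let $T_{\mathcal A}(A)$ be the $L^2$ closure of $\{t(B-A):t\ge0,\ B\in\mathcal A\}$.

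**Theorem 3.1.** *Let $A\in C^r(\mathcal S)$, $r\ge2$, be a Pickands dependence function, and suppose that $\sqrt n(\widehat A_n-A)\leadsto Z$ in $L^2(\mathcal S)$. If $k_n\ge n^b$ for some $b>1/(2r)$, then $\|\widetilde A_{n,k_n}-\widetilde A_n\|_2=o_p(n^{-1/2})$ and, in $L^2(\mathcal S)$,*
$$
\sqrt n(\widetilde A_{n,k_n}-A)\leadsto\operatorname*{arg\,min}_{Z'\in T_{\mathcal A}(A)}\|Z'-Z\|_2 .
$$

For independent observations with continuous margins, the rank-based madogram estimator is an admissible pilot (Marcon et al., 2017). The smoothness condition in its central limit theorem holds because $A\in C^1(\mathcal S)$; see Gudendorf and Segers (2012, Proposition 1).

**Corollary 3.2.** *Consider estimators that are polynomials of degree at most $k_n$ and have $L^2$ error $O_p(n^{-1/2})$.*

a) *For the function in Proposition 2.2, none exists if $k_n\le n^b$ with $0<b<1/(2r)$.*

b) *For the function in Proposition 2.3, if the estimates are Pickands dependence functions, then $\liminf k_n/n^{1/4}>0$.*

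For the logistic model with $\alpha=0.3$, any $b>0.15$ suffices. For the function in Proposition 2.3 with $d=7$, the family $\mathcal P_k$ needs about $n^{1/2+\eta}$ coefficients, while polynomial Pickands dependence functions need at least of order $n^{3/2}$. The earlier requirement $k_n/n\to\infty$ corresponds to more than $n^6$.

We do not know whether $\eta$ can be removed from Theorem 2.1. Our results concern fixed $d$ and count coefficients. They do not bound the cost of enforcing convexity numerically.

## A Proofs

### A.1 Reduction of Theorem 2.1 to a local statement

**Lemma A.1.** *Let $B\in\mathcal A$ be differentiable at the vertices, let $Q$ be a polynomial of degree at most $k$, where $k\ge2$, and let $0<\gamma\le1$. Suppose that $|Q-B|\le\gamma$ and $D^2Q[\xi]\ge-\gamma|\xi|^2$ on $\mathcal S$, and that the gradients of $Q$ and $B$ along $\mathcal S$ differ by at most $\gamma$ at the vertices. Then $\|P-B\|_\infty\le C_d\gamma$ for some $P\in\mathcal P_k$.*

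*Proof.* Add $\gamma|w|^2/2$ and an affine function of size $O(\gamma)$ to obtain a convex $Q_1$ equal to $1$ at the vertices. By (C2), the derivative of $B$ at $\mathbf u_i$ in the direction $\mathbf u_l-\mathbf u_i$ is at least $-1$. That of $Q_1$ is thus at least $-1-C\gamma$. Put $P=1+(Q_1-1)/(1+C\gamma)$. Convexity gives $P\le1$, and the tangent plane at $\mathbf u_i$ gives $P\ge w_i$. ∎

Put $D=7r+d^2+2$, fix $0<\lambda<r/D$, and define, for large $k$,
$$
h=k^{-1/(1+2\lambda)},\qquad\theta=h^\lambda,\qquad\Lambda=(\log h)^2,\qquad\bar\varepsilon=h^r\theta^{-D}.
$$
In Sections A.1 and A.2, $C$ and $1/c$ denote factors bounded by a constant times a power of $\Lambda$, and $X\lesssim Y$ means $X\le CY$. The constant and the power depend only on $d,r,M,\lambda$ and the order of any derivative involved. Thus $C\theta^a\to0$ for every $a>0$. The symbols $O(\cdot)$ and $\asymp$ hide constants only.

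Let $s_*\asymp h^2\theta^{-6}$ be a power of two. Consider the vectors $s\in\{s_*,2s_*,4s_*,\dots,2\}^d$ with $\max_is_i\ge1/(2d)$. The *core* of $s$ is the product of the intervals $[s_i/2,s_i]$, and its *box* is the product of the intervals $[s_i/4,2s_i]$. In both cases the left endpoint is replaced by $0$ when $s_i=s_*$. Let $\sigma_s$ be the second largest entry of $s$, and put $|\xi|_s^2=\sum_i\xi_i^2/s_i^2$.

**Proposition A.2.** *For large $k$, each box carries a smooth function $G_s$ such that*
$$
|G_s-\ell|\le\sigma_s\bar\varepsilon,\qquad D^2G_s[\xi]\ge-\sigma_s\bar\varepsilon|\xi|_s^2,\qquad|\partial^aG_s|\lesssim\prod_i(h\sqrt{s_i})^{-a_i}
$$
*for every multi-index $a$. If the box contains a vertex of $\mathcal S$, then $|\nabla G_s-\nabla\ell|\lesssim h^r$ at that vertex.*

*Proof of Theorem 2.1.* We glue the $G_s$ by a regularized maximum, a device going back to Richberg (1968).

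The cores cover $\Omega=\{x\in[0,2]^d:\max_ix_i\ge1/(2d)\}$. Each point lies in boundedly many boxes, and these satisfy $s_i\asymp x_i+s_*$. Let $\chi_s$ be a smooth function with values in $[0,1]$, equal to $0$ on the core and to $1$ near the boundary of the box relative to the orthant, with $\partial^a\chi_s=O(\prod_is_i^{-a_i})$. Let the $Y_s$ be independent with a common smooth density supported in $[-1,1]$. On $\Omega$, set
$$
G(x)=\mathbb E\max_s\big\{G_s(x)+\sigma_s\bar\varepsilon\,(Y_s-C_0\chi_s(x))\big\},
$$
the maximum being over the boxes containing $x$.

For a large constant $C_0$, the index $s$ never attains the maximum where $\chi_s=1$. Hence $G$ is smooth, and $|G-\ell|\lesssim\bar\varepsilon$. The regularized maximum is convex in its arguments and its gradient is a probability vector. Therefore, with $y_i=x_i+s_*$ and $q=\sum_{i<j}y_iy_j\asymp\sigma_s$,
$$
D^2G[\xi]\ge-C\bar\varepsilon\,q\sum_i\xi_i^2/y_i^2 .
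$$
A box containing a vertex has $\sigma_s=s_*$, so $|\nabla G-\nabla\ell|\lesssim\bar\varepsilon$ at the vertices.

To remove the negative curvature, let
$$
\Xi=-q\sum_i\log y_i+\Lambda\sum_iy_i\log y_i .
$$
Take $x\in\mathcal S$ and $\sum_i\xi_i=0$, with $x_1$ the largest coordinate, say. Then
$$
(\nabla q\cdot\xi)^2=O\Big(\big(\textstyle\sum_{i\ge2}|\xi_i|\big)^2\Big)=O\Big(q\sum_i\xi_i^2/y_i\Big),\qquad D^2q[\xi]=-|\xi|^2 .
$$
The second sum in $\Xi$ contributes $\Lambda\sum_i\xi_i^2/y_i$ to the Hessian. The product rule and the arithmetic–geometric mean inequality thus give $D^2\Xi[\xi]\ge\frac q2\sum_i\xi_i^2/y_i^2$. Also $|\Xi|\lesssim1$, and $|\nabla\Xi|\lesssim1$ at the vertices. So $G^*=G+C\bar\varepsilon\,\Xi$ is convex on $\mathcal S$ and has the same error bounds as $G$.

It remains to replace $G^*$ by a polynomial. On overlapping boxes, $G_s-G_{s'}=O(\sigma_s\bar\varepsilon)$, and $\sigma_s\bar\varepsilon$ is at least a fixed power of $h$. The Landau–Kolmogorov inequality, with a derivative of sufficiently high order, gives
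$$
|\partial^a(G_s-G_{s'})|\lesssim\sigma_s\bar\varepsilon\prod_i(\theta h\sqrt{s_i})^{-a_i}.
$$
The regularized maximum commutes with the addition of a constant, and its derivatives of order $j\ge1$ are $O((\sigma_s\bar\varepsilon)^{1-j})$. Hence $|\partial^aG^*|\lesssim\prod_i(\theta h\sqrt{y_i})^{-a_i}$.

Multiply $G^*$ by a fixed smooth function of $\sum_ix_i$ that vanishes below $2/3$ and equals one near $1$. Substitute $x_i=1-\cos\phi_i$. Since $|\sin\phi_i|\le\sqrt{2y_i}$ and $\sqrt{y_i}\ge\theta h$, the derivatives of order $j$ in $\phi$ are $\lesssim(\theta h)^{-j}$. The Chebyshev coefficient of index $a\ne0$ is therefore $\lesssim(\theta h|a|)^{-j}$ for every $j$. As $\theta hk=1/\theta$, truncation at total degree $k$ has a $C^2$ error smaller than any power of $h$.

Lemma A.1 now gives $P\in\mathcal P_k$ with $\|P-A\|_\infty\lesssim\bar\varepsilon=k^{-(r-\lambda D)/(1+2\lambda)}$. Choose $\lambda$ small. For the finitely many remaining $k$, take $P=1$. ∎

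### A.2 Proof of Proposition A.2

Fix $s$ and order the coordinates so that $s_1\ge\dots\ge s_m>s_*=s_{m+1}=\dots=s_d$. Write $\sigma=s_2$ and $x'=(x_{m+1},\dots,x_d)$. For $i\le m$, put
$$
z_i=\log(x_i/s_i),\qquad t_i=\xi_i/x_i,\qquad h_i=h/\sqrt{s_i},\qquad L_i=h_i/\theta .
$$
Then $h_1\le\dots\le h_m=O(\theta^3)$. All estimates below are uniform for $z$ in any fixed bounded set. For a function $\varphi(z)$, the second derivative with respect to $x$ in the direction $\xi$ is
$$
\mathcal H\varphi[t]=\sum_{p,q}t_pt_q\,\partial_p\partial_q\varphi-\sum_pt_p^2\,\partial_p\varphi .
$$
The operator $\mathcal H$ obeys the same product and chain rules as a second derivative.

A *pair* is a set $e=\{i,j\}$ with $i<j\le m$, and its *level* is $j$. We write $t_e=t_i-t_j$, $h_e=h_j$ and $L_e=L_j$. With $E=\binom d2$, put
$$
\delta=\sigma h^r\theta^{-7r},\qquad\delta_e=\delta/h_e^2,\qquad\varepsilon=\delta\theta^{-2E-3}.
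$$
Note that $\varepsilon/\theta\le\sigma\bar\varepsilon$. A term bounded by $e^{-\Lambda}$ times a fixed power of $1/h$ is called *negligible*. Such terms are absorbed by those containing $\delta$ or $\varepsilon$, and we do not display them.

Let $f(y)=\exp(\max_{p\le m}y_p)$. Normalizing the points $v$ in (1.1) gives, for $x'=0$,
$$
\ell(x)=\int f(z+V)\,\nu(\mathrm dV),
$$
where $V\in[-\infty,0]^m$, $\max_pV_p=0$, and $\nu$ has mass at most $2d$. For a function or measure $\varphi$ in the variable $y$, write
$$
\langle\varphi\rangle(z)=\int\varphi(z+V)\,\nu(\mathrm dV).
$$
At all points that occur, $f\asymp1$. In the sense of distributions,
$$
\mathcal Hf[t]=\sum_e\omega_et_e^2,\qquad\omega_{ij}=-\partial_i\partial_jf=e^{y_i}\,\mathrm{Dirac}(y_i-y_j)\prod_{l\ne i,j}\mathbf 1(y_l<y_i). \tag{A.1}
$$

Let $a_e(z;x')$ be the weight in (2.1), and let $a_e(z)=a_e(z;0)=\langle\omega_e\rangle(z)$. Formula (A.1), applied with all $d$ coordinates, shows that $a_e$ is nonincreasing in each coordinate outside $e$.

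Fix an integer $N\ge r$ with $\theta^N\le h^{2r}$. We use two product kernels on $\mathbb R^m$, each of integral one and with coordinate $p$ scaled by $h_p$:

- $K$ is built from a smooth function supported in $[-1,1]$ whose moments of orders $1,\dots,N$ vanish.
- $J$ is built from a smooth unimodal density that is positive exactly on $(-2,2)$.

Thus $|K|\lesssim J$. Put $\bar\omega_e=J*\omega_e$ and $\bar a_e=J*a_e$. Integrating the Dirac mass in the coordinate $j$ gives $\bar\omega_e\lesssim1/h_e$.

We repeatedly use the following consequence of the equivalence of norms on polynomials.

**(P)** Let $\varphi\ge0$ be within $\gamma$ of a polynomial of degree $N$ on a rectangle. Then $\sup\varphi\lesssim\operatorname{mean}\varphi+\gamma$. On any subrectangle whose sides are shorter by a factor $\vartheta$, the oscillation of $\varphi$ is $\lesssim\vartheta\sup\varphi+\gamma$.

**Lemma A.3.** *Let $e$ have level $j$, and let $x'\in[0,2s_*]^{d-m}$.*

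a) *On each rectangle $\{z+\Delta:|\Delta_p|\le L_p/\theta\}$, the functions $\ell$ and $a_e(\cdot\,;x')$ are within $C\delta$ and $C\delta_e$, respectively, of polynomials of degree $N$ in $\Delta$.*

b) *If $j<l\le m$ and $0\le v\lesssim L_l$, then*
$$
a_e(z)-a_e(z+v\mathbf u_l)\lesssim\theta a_e(z)+\delta_e,\qquad\bar a_e(z)-\bar a_e(z+v\mathbf u_l)\lesssim\theta\bar a_e(z)+\delta/h_l^2 .
$$

c) *We have $a_e(z)-a_e(z;x')\lesssim\theta a_e(z)+\delta_e$ and $\bar a_e(z)-\bar a_e(z;x')\lesssim\theta\bar a_e(z)+\delta$.*

*Proof.* Euler's identity gives $a_{1j}=\sum_{p\ge2}x_px_j\partial_p\partial_j\ell$. So every $a_e$ is a signed sum of terms
$$
x_px_j\,\partial_p\partial_j\ell,\qquad p\ge2, \tag{A.2}
$$
and $x_px_j\lesssim\sigma s_j$.

On the rectangle in a), $x$ moves by $O(h\theta^{-2})$. Replacing $\partial_p\partial_j\ell$ by its Taylor polynomial in $x$ therefore costs $C\sigma s_j(h\theta^{-2})^{r-2}\lesssim\delta_e$. Since $|\Delta|\lesssim\theta$, expanding the resulting exponentials to degree $N$ costs only $C\sigma s_j\theta^N$. For $\ell$ itself, write $\ell(x)=x_1\ell(x/x_1)$. The point $x/x_1$ moves by $O(h\sqrt\sigma\,\theta^{-2})$, and $\sigma^{r/2}\lesssim\sigma$. This proves a).

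For b), restrict to the segment $0\le v\le L_l/\theta$. Both functions are nonincreasing there, so their suprema are attained at $v=0$. The first bound follows from a) and (P).

For the second, convolve (A.2) with $J$ and move the derivatives onto the kernel. This gives $\ell$ convolved with a kernel of $L^1$ norm $\lesssim1/(h_ph_j)\le\sigma/h^2$. Along the segment, $\ell$ is within $C(h\sqrt{s_l}\,\theta^{-2})^r$ of a polynomial. Since $r\ge2$, the product of these two bounds is $\lesssim\delta/h_l^2$. Apply (P).

For c), use the segment from $0$ to $x'/\theta$, whose length is $\lesssim s_*/\theta\lesssim h$. On it, $a_e$ is within $C\sigma\theta^{-1}s_jh^{r-2}\lesssim\delta_e$ of a polynomial. For $\bar a_e$, the terms (A.2) with $p\le m$ contribute an error $C(\sigma/h^2)(s_*/\theta)^r$, and those with $p>m$ contribute $C\sigma(s_*/\theta)^{r-1}$. Both are $\lesssim\delta$, because $2r-2\ge r$. Monotonicity and (P) finish the proof. ∎

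The first approximant is accurate, but may fail to be convex.

**Lemma A.4.** *There is a function $F$ on the box, with the derivative and vertex bounds of Proposition A.2, such that $|F-\ell|\lesssim\delta$ and*
$$
D^2F[\xi]\ge\sum_ek_et_e^2-C\delta|\xi|_s^2,\qquad k_e=(K*a_e)(z;x').
$$
*Moreover,*
$$
k_e\ge\tfrac12a_e(z)-C\delta_e,\qquad|k_e-K*a_e(z)|\lesssim\theta\bar a_e(z)+\delta. \tag{A.3}
$$

*Proof.* Let $F_0=K*\ell$, the convolution being in $z$. It is homogeneous of order one in $x$, and $|F_0-\ell|\lesssim\delta$ by Lemma A.3a.

Put $\mathcal E=D^2F_0-D^2\ell$, so that $\mathcal Ex=0$. The Taylor expansion used in Lemma A.3a gives $|\mathcal E_{pq}|\lesssim h^{r-2}$. Hence $s_ps_q|\mathcal E_{pq}|\lesssim\delta$ for $q>m$ and $p\ge2$, and $\mathcal Ex=0$ extends this to $p=1$. The matrix $(x_ix_j\mathcal E_{ij})_{i,j\le m}$ therefore has row sums of absolute value $\lesssim\delta$. Its off-diagonal entries are $a_e(z;x')-k_e$. Thus
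$$
\mathcal E[\xi]\ge\sum_e\{k_e-a_e(z;x')\}t_e^2-C\delta|\xi|_s^2 .
$$
Add (2.1) and discard its nonnegative terms that involve an index above $m$. This proves the Hessian bound for $F_0$.

Let $F$ be the Taylor polynomial of $F_0$ in $x'$ at $0$, of degree $\lfloor r\rfloor$. Then $|F-F_0|\lesssim s_*^r$. In this remainder estimate, each of up to two derivatives costs a factor $O(1)$ if it is $s_*\partial/\partial x_q$ with $q>m$, and a factor $O(\sqrt\sigma/h)$ if it is $\partial/\partial z_p$ with $2\le p\le m$. Hence
$$
s_ps_q|\partial_p\partial_q(F-F_0)|\lesssim s_*^r\sigma/h^2\lesssim\delta,\qquad p,q\ge2 .
$$
Homogeneity gives the same bound for the other entries.

The derivative bounds follow by differentiating $K$. A box containing a vertex has $m=1$, and there $\nabla F(\mathbf u_1)=\nabla\ell(\mathbf u_1)+O(h^r)$ by homogeneity and the moment conditions. Finally, (A.3) follows from parts a) and c) of Lemma A.3, monotonicity, and $|K|\lesssim J$. ∎

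We next measure the curvature that can be made available for each pair. Define the gaps $g_l(y)=\max_py_p-y_l$, and put $\beta=3d+2$ and $\beta_j=3(d-j+1)$. For $e=\{i,j\}$, let
$$
U_e=\{y:\ g_i,g_j\le(\beta+2)L_j,\ \ g_l\ge\beta_jL_l\text{ for all }l>j\},
$$
$$
\mu_e=\langle\mathbf 1_{U_e}\rangle,\qquad R_e=\min\Big(\frac{\mu_e}{L_e},\frac{\varepsilon}{L_e^2}\Big),\qquad R[t]=\sum_eR_et_e^2,
$$
$$
v_e=\min(\bar a_e,\ a_e+\theta R_e+\delta_e).
$$
These are functions of $z$. We call a smooth function of $z$ *regular* if its derivative of each order $a$ has absolute value $\lesssim\prod_ph_p^{-a_p}$.

**Lemma A.5.** *For each pair $e$ of level $j$, there is a regular function $\Phi_e$ with $|\Phi_e|\lesssim\varepsilon$ and*
$$
\mathcal H\Phi_e[t]\ge cR_et_e^2-C\sum_{\operatorname{level}(e')>j}R_{e'}t_{e'}^2-C\sum_{e'}v_{e'}t_{e'}^2-C\varepsilon|t|^2 .
$$

*Proof.* **Step 1: an upper bound for the weights.** Let $\mathcal Q=\{z+\Delta:|\Delta_p|\le L_p/\Lambda\}$. We claim that every pair $e'$ satisfies
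$$
\sup_{\mathcal Q}a_{e'}\lesssim\mu_{e'}(z)/L_{e'}+\delta_{e'}. \tag{A.4}
$$
Let $j'$ be the level of $e'$ and put $\Delta^0=(\beta_{j'}+1)\sum_{l>j'}L_l\mathbf u_l$. Repeated use of Lemma A.3b gives $a_{e'}\lesssim a_{e'}(\cdot+\Delta^0)+\delta_{e'}$. By (A.1), a point $V$ contributes to the mean of $a_{e'}(\cdot+\Delta^0)$ over $\mathcal Q$ only if $z+V\in U_{e'}$, and it then contributes $\lesssim1/L_{e'}$. Now (A.4) follows from (P).

**Step 2: construction.** Let $\phi$ be smooth, concave and nondecreasing, with bounded second derivative, equal to $2v-v^2/(2\Lambda)$ on $[0,\Lambda]$ and constant on $[\Lambda+1,\infty)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $e=\{i,j\}$, put
$$
\varphi_i(v)=\varphi_j(v)=\phi(v/L_j),\qquad\varphi_l(v)=\Lambda\chi(v/L_l-\beta_j)\quad(l>j),
$$
and $\varphi_l=0$ for the other indices. Define
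$$
\Psi=\exp\Big\{-\sum_l\varphi_l(g_l)\Big\},\qquad\mathcal Z=\langle J*\Psi\rangle,\qquad\Phi_e=\varepsilon\log(1+L_j\mathcal Z/\varepsilon).
$$
Then $|\Phi_e|\lesssim\varepsilon$. Also $\mathcal Z\gtrsim\mu_e$, since $J*\Psi\gtrsim1$ on $U_e$.

Where $\Psi>e^{-\Lambda}$, we have
$$
g_i,g_j\le\Lambda L_j,\qquad g_l\ge(\beta_j-2)L_l\quad(l>j). \tag{A.5}
$$
From such a point, a shift with $\Delta_p=O(L_p/\Lambda)$ keeps the maximum at an index at most $j$, and changes $\log\Psi$ by $O(1)$. So $\Psi$ varies by a bounded factor on that scale, up to negligible terms. In particular $|\partial^a\mathcal Z|\lesssim\mathcal Z\prod_ph_p^{-a_p}$, and $\Phi_e$ is regular.

Put $\Gamma=(1+L_j\mathcal Z/\varepsilon)^{-1}$, so that $\Gamma\le1$ and $\Gamma L_j\mathcal Z\le\varepsilon$. The Cauchy–Schwarz inequality gives
$$
(\nabla\mathcal Z\cdot t)^2\le\mathcal Z\,\big\langle J*\{\Psi(\nabla\log\Psi\cdot t)^2\}\big\rangle .
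$$
By the chain rule, it follows that
$$
\mathcal H\Phi_e[t]\ge\Gamma L_j\,\big\langle J*(\Psi\,\mathcal H\log\Psi[t])\big\rangle . \tag{A.6}
$$
If $p=p(y)$ is the index of the maximum, then, as distributions,
$$
\mathcal H\log\Psi[t]=\sum_l\big\{-\varphi_l''(g_l)(t_p-t_l)^2+\varphi_l'(g_l)(t_p^2-t_l^2)\big\}-\frac{\sum_l\varphi_l'(g_l)}{f}\sum_{e'}\omega_{e'}t_{e'}^2 . \tag{A.7}
$$

**Step 3: the first sum in (A.7).** We may assume (A.5), and we use $|t_p^2-t_l^2|\le2|t||t_p-t_l|$.

For $l=i,j$ we have $-\varphi_l''=1/(\Lambda L_j^2)$ and $\varphi_l'\le2/L_j$. These two terms together are at least $ct_e^2/L_j^2-C|t|^2$. Their contribution to (A.6) is at least
$$
c\,\Gamma\mathcal Zt_e^2/L_j-C\varepsilon|t|^2\ge cR_et_e^2-C\varepsilon|t|^2 .
$$

A term with $l>j$ is at least $-C(t_p-t_l)^2/L_l^2-C|t|^2$. It vanishes unless $g_l\le(\beta_j-1)L_l$. In that case (A.5) and $\beta_j-3\ge\beta_l$ show that $z+V$, the point before the shift by $J$, lies in $U_{e'}$ with $e'=\{p,l\}$. The resulting loss in the coefficient of $t_{e'}^2$ is at most
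$$
C\Gamma L_j\min(\mathcal Z,\mu_{e'})/L_l^2\lesssim R_{e'},
$$
and $e'$ has level $l>j$.

**Step 4: the last term in (A.7).** Since $\sum_l\varphi_l'\le4/L_j$, it suffices to show that
$$
\Gamma\,J*\tilde a\lesssim v_{e'},\qquad\text{where }\tilde a=\langle\Psi\omega_{e'}\rangle .
$$
We have $0\le\tilde a\le a_{e'}$, which gives the bound $\bar a_{e'}$. If the level of $e'$ exceeds $j$, then $\tilde a$ is negligible by (A.5). Assume that the level is at most $j$.

For a vector $\Delta\ge0$ that vanishes on $e'$, (A.1) gives
$$
\omega_{e'}(\cdot+\Delta)=\omega_{e'}\prod_{l\notin e'}\mathbf 1(g_l>\Delta_l).
$$
Each factor $\psi_l=e^{-\varphi_l}$ of $\Psi$ is monotone and bounded by one, and $\psi_l(g)=\psi_l(0)+\int_0^\infty\mathbf 1(g>v)\,\mathrm d\psi_l(v)$. Consequently,
$$
\tilde a=\int a_{e'}(\cdot+\Delta)\,\pi(\mathrm d\Delta)
$$
for a signed measure $\pi$ with bounded support and total variation at most $2^d$. By Lemma A.3a, $\tilde a$ is thus within $C\delta_{e'}$ of a polynomial on $\mathcal Q$.

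The slow variation of $\Psi$ shows that the mean of $\tilde a$ on $\mathcal Q$ is $\lesssim\mathcal Z/L_{e'}$. With (A.4) and (P), this gives
$$
\sup_{\mathcal Q}\tilde a\lesssim\min(\mathcal Z,\mu_{e'})/L_{e'}+\delta_{e'} .$$
The sides of the support of $J$ are shorter than those of $\mathcal Q$ by the factor $2\theta\Lambda$. Using (P) again,
$$
J*\tilde a(z)\le a_{e'}(z)+C\theta\min(\mathcal Z,\mu_{e'})/L_{e'}+C\delta_{e'} .
$$
Multiply by $\Gamma$ and use $\Gamma\mathcal Z\le\varepsilon/L_j\le\varepsilon/L_{e'}$. The result is $\lesssim a_{e'}+\theta R_{e'}+\delta_{e'}$, as required. ∎

The last lemma corrects $F$ so that it can absorb the terms $v_e$.

**Lemma A.6.** *There is a regular function $W$ with $|W|\lesssim\varepsilon$ and*
$$
\sum_ek_et_e^2+\mathcal HW[t]\ge\frac14\sum_ev_et_e^2-C\theta^{1/2}R[t]-C\theta^{-1/2}\varepsilon|t|^2 .
$$

*Proof.* **Step 1: cut-off functions.** For $e=\{i,j\}$ and $a=0,1,2$, let
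$$
S_e(a)=\{y:\ g_i,g_j\le(\beta+a)L_j,\ \ g_l\ge(\beta-a)L_l\text{ for all }l>j\}.
$$
Then $S_e(2)\subseteq U_e$. Convolve the indicator of $S_e(1)$ with a smooth product density of half-width $L_{\max(p,j)}/2$ in coordinate $p$. The result $I_e$ equals $1$ on $S_e(0)$ and $0$ outside $S_e(2)$. Put
$$
\kappa_e=\exp\{-\Lambda(1-I_e)\},\qquad M_e=h_e\langle\kappa_e\rangle .
$$

The function $I_e$ is invariant under a common shift of all coordinates. Near $y\in S_e(2)$, it depends on a coordinate $p\ne j$ only if $g_p\le(\beta+2)L_{\max(p,j)}$, and then $y\in U_{\{p,j\}}$. Hence
$$
(\nabla\kappa_e\cdot t)^2/\kappa_e+|\mathcal H\kappa_e[t]|\lesssim\kappa_eN_e,\qquad N_e=|t|^2+\sum_{\operatorname{level}(e')\ge j}\mathbf 1_{U_{e'}}\,t_{e'}^2/L_{e'}^2 .
$$
Put $X=\theta R[t]+\varepsilon|t|^2$. For the pairs in this sum, $h_e\langle\kappa_e\mathbf 1_{U_{e'}}\rangle\le\min(M_e,\theta L_{e'}\mu_{e'})$. Therefore
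$$
h_e\langle\kappa_eN_e\rangle\le X\qquad\text{whenever }M_e\le\theta\varepsilon. \tag{A.8}
$$

**Step 2: light and heavy pairs.** Put $\tau_q=\delta\theta^{-2q}$, so that $\tau_{E+1}=\theta\varepsilon$. For $q=0,\dots,E$, let $\zeta_q$ take values in $[0,1]$, vanish on $[2\tau_q,\tau_{q+1}/2]$, equal $1$ outside $(\tau_q,\tau_{q+1})$, and have bounded derivatives as a function of the logarithm of its argument. Define
$$
\Pi_q=\prod_e\zeta_q(M_e),\qquad\rho_q=\Pi_q\prod_{q'>q}(1-\Pi_{q'}).
$$
There are at most $E$ pairs, so some $\Pi_q$ equals one. Thus $\sum_q\rho_q=1$.

On the support of $\rho_q$, each pair is either *light*, with $M_e\le2\tau_q$, or *heavy*, with $M_e\ge\tau_{q+1}/2$. This division is locally constant and extends to a neighbourhood of the support. Since $M_e\le h_e\mu_e$ up to a negligible term,
$$
\delta_e\le\tau_q/h_e^2\lesssim\theta R_e\qquad\text{for heavy }e. \tag{A.9}
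$$

The function $\rho_q$ is a nonnegative function of the variables $\log M_e$ with bounded second derivatives. Its squared gradient in those variables is therefore $O(\rho_q)$. It depends on $M_e$ only where $\tau_q\le M_e\le\theta\varepsilon$. By (A.8) and the Cauchy–Schwarz inequality,
$$
(\nabla\rho_q\cdot t)^2\lesssim\rho_qX/\tau_q,\qquad|\mathcal H\rho_q[t]|\lesssim X/\tau_q. \tag{A.10}
$$

Now define
$$
b=(J-K)*f,\qquad\kappa^q=1-\prod_{e\text{ light}}(1-\kappa_e),\qquad W=\sum_q\rho_q\langle\kappa^qb\rangle .
$$
This replaces $K$ by $J$ on the mass belonging to light pairs. The function $W$ is regular, because $b$ is regular and $|\partial^a\kappa_e|\lesssim\kappa_e\prod_ph_p^{-a_p}$.

**Step 3: derivatives of the weights.** Let $e$ be light, of level $j$. On $S_e(2)$, the convolutions defining $b$ involve only the coordinates up to $j$. Hence $|b|\lesssim h_j$ there, and $\bar\omega_{e'}=0$ for pairs of level above $j$. This gives $|\langle\kappa^qb\rangle|\lesssim\tau_q$, so $|W|\lesssim\varepsilon$. It also gives
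$$
\langle\kappa_e\bar\omega_{e'}\rangle\lesssim\min(\bar a_{e'},\tau_q/h_{e'}^2)\qquad\text{for all }e'. \tag{A.11}
$$

Replacing the factors of $K$ by those of $J$ one at a time gives $J-K=\sum_lh_l\partial_lT_l$, where $|T_l|\lesssim J$ by unimodality. By (A.1),
$$
\partial_l(\nabla f\cdot t)=t_l\,\partial_lf+\sum_{p\ne l}\omega_{\{l,p\}}(t_l-t_p).
$$
On $S_e(2)$ we therefore have
$$
|\nabla b\cdot t|\lesssim h_j|t|+\sum_{e'}h_{e'}\bar\omega_{e'}|t_{e'}|.
$$
Square this bound and use $h_{e'}\bar\omega_{e'}\lesssim1$, (A.11) and (A.9). We obtain
$$
h_j^{-1}\langle\kappa_e(\nabla b\cdot t)^2\rangle\lesssim Y_q,\qquad Y_q=X+\sum_{e'\text{ light}}\bar a_{e'}t_{e'}^2 . \tag{A.12}
$$

Expand $\mathcal H(\rho_q\langle\kappa^qb\rangle)$ by the product rule. By (A.8) and (A.10), the terms in which $b$ is not differentiated have absolute value $\lesssim X$. By (A.8), (A.10), (A.12) and the Cauchy–Schwarz inequality, those containing $\nabla b\cdot t$ have absolute value
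$$
\lesssim(X\rho_qY_q)^{1/2}\le\theta^{-1/2}X+\theta^{1/2}\rho_qY_q .
$$
Writing $b_e^q=\langle\kappa^q\,(J-K)*\omega_e\rangle$, we conclude that
$$
\mathcal HW[t]\ge\sum_q\rho_q\Big\{\sum_eb_e^qt_e^2-C\theta^{1/2}\sum_{e\text{ light}}\bar a_et_e^2\Big\}-C\theta^{-1/2}X. \tag{A.13}
$$

**Step 4: the corrected weights.** Fix $q$ with $\rho_q>0$. If $e$ is heavy, then (A.3), (A.9) and (A.11) give
$$
k_e+b_e^q\ge\tfrac12a_e-C\theta R_e\ge\tfrac12v_e-C\theta R_e. \tag{A.14}
$$

If $e=\{i,j\}$ is light, then (A.3) and $|K|\lesssim J$ give
$$
k_e+b_e^q\ge(1-C\theta)\bar a_e-C\delta-C\langle(1-\kappa^q)\bar\omega_e\rangle .
$$
Consider a point $y$ with $\bar\omega_e(y)>0$ and $\kappa^q(y)<1$. Let $l$ be the largest index with $g_l(y)\le\beta L_l$. Some shift with $|\Delta_p|\le2h_p$ makes $i$ and $j$ tie for the maximum. Hence $l\ge j$ and $g_i,g_j\le4h_l$.

If $l=j$, then $y\in S_e(0)$ and $\kappa^q(y)=1$, which is excluded. So $l>j$, and $y$ lies in both $S_{\{i,l\}}(0)$ and $S_{\{j,l\}}(0)$. As $\kappa^q(y)<1$, both of these pairs are heavy.

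At such a point, $\bar\omega_e(y+(\beta+1)L_l\mathbf u_l)=0$. Since $\bar\omega_e$ is nonincreasing in $y_l$ everywhere, the points with a given $l$ contribute at most
$$
\bar a_e(z)-\bar a_e(z+(\beta+1)L_l\mathbf u_l)\lesssim\theta\bar a_e+\delta/h_l^2,
$$
by Lemma A.3b. Applying (A.9) to the two heavy pairs yields
$$
\frac{\delta}{h_l^2}\,t_e^2\le\frac{2\delta}{h_l^2}\{(t_i-t_l)^2+(t_j-t_l)^2\}\lesssim\theta R[t].
$$
Thus, for light $e$,
$$
(k_e+b_e^q)t_e^2\ge(1-C\theta)\bar a_et_e^2-CX. \tag{A.15}
$$
Combining (A.13)–(A.15) with $\bar a_e\ge v_e$ and $\sum_q\rho_q=1$ proves the lemma. ∎

*Proof of Proposition A.2.* Put $c_j=\theta^{(d+1-j)/(4d)}$ and
$$
G_s=F+W+\sum_ec_{\operatorname{level}(e)}\Phi_e .
$$
Add the lower bounds in Lemmas A.4–A.6. For small $h$, the negative terms involving pairs are absorbed as follows.

- Since $c_j\le\theta^{1/(4d)}$, the terms $-Cc_jv_{e'}t_{e'}^2$ are absorbed by $\frac14\sum_ev_et_e^2$.
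- Since $c_j/c_l\le\theta^{1/(4d)}$ for $j<l$, a term $-Cc_jR_{e'}t_{e'}^2$ of level $l$ is absorbed by $c\,c_lR_{e'}t_{e'}^2$.
- Since $c_j\ge\theta^{1/4}$, the same positive terms also absorb $-C\theta^{1/2}R[t]$.

What remains is
$$
D^2G_s[\xi]\ge-C\theta^{-1/2}\varepsilon|\xi|_s^2\ge-\sigma\bar\varepsilon|\xi|_s^2 .
$$
Also $|G_s-\ell|\le C\varepsilon\le\sigma\bar\varepsilon$. Regularity gives the derivative bounds, since $s_ph_p=h\sqrt{s_p}$. On a box containing a vertex there are no pairs, so $G_s=F$. ∎

### A.3 Remaining proofs

In the next two proofs, $\ell(x)=\mathbb E\max_ix_iV_i$, where the $V_i$ have mean one and are bounded away from $0$ and $\infty$. Such a function is locally independent of every coordinate that is small enough relative to the largest one. Smoothness on the open orthant therefore implies the same smoothness on the closed simplex.

*Proof of Proposition 2.2.* Let $\rho$ be a compactly supported density in $C^{r-2}$ that belongs to no $L^2$ Sobolev space of order greater than $r-2$. A lacunary Fourier series, made positive and multiplied by a cut-off, provides one. Translate it so that $\int e^t\rho(t)\,\mathrm dt=1$.

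Take independent variables such that $\log V_1$ has density $\rho$, $V_2=1$, and $V_3,\dots,V_d$ have smooth densities. The function $\ell_0(y)=\mathbb E\max(y,x_3V_3,\dots,x_dV_d)$ is smooth in all its positive arguments, and
$$
\ell(x)=\ell_0(x_2)+\int_{\log(x_2/x_1)}^\infty\{\ell_0(x_1e^t)-\ell_0(x_2)\}\rho(t)\,\mathrm dt .
$$
The expression in braces vanishes at the lower limit, so $\ell\in C^r$.

When $x_3,\dots,x_d$ are small, $-x_1\partial_1\partial_2\ell=\rho(\log(x_2/x_1))$. Hence $A$ belongs to no local Sobolev space of order greater than $r$ on the open simplex. If the approximation error were $O(k^{-r-\eta})$, Bernstein's inequality, applied to differences of approximants of dyadic degrees, would give local Sobolev smoothness of order $r+\eta/2$. This is a contradiction. ∎

*Proof of Proposition 2.3.* Let $V_1=1$ and $V_l=e^{Y_l}$ for $l\ge2$. Let the law $\mu$ of $Y=(Y_2,\dots,Y_d)$ have a smooth, compactly supported density on a hyperplane $\{\sum_ly_l=c_0\}$. A translation ensures that $\mathbb EV_l=1$.

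Put $y_l=\log(x_1/x_l)$ and $\varsigma=\sum_ly_l-c_0$. Then $\partial_1\ell(x)=\mathbb P(Y\le y)$. For $\varsigma>0$, this is the integral of a smooth function over a $(d-2)$-simplex of side proportional to $\varsigma$. So it equals $\varsigma_+^{d-2}$ times a smooth function. Integrate in $x_1$, starting from the region where $\ell=x_1$. It follows that $\ell$ is locally a smooth function plus $\varsigma_+^{d-1}$ times a smooth function. Thus $A\in C^r$ for all $r<d-1$.

Let $P$ be a polynomial Pickands dependence function of degree at most $k$, with homogeneous extension $\ell_P$, and put $\gamma=\|P-A\|_2$. By (1.1), $\partial_1\ell_P$ is the distribution function, in $y$, of a probability measure on $[-\infty,\infty)^{d-1}$. On $\mathbb R^{d-1}$ this measure has the density
$$
p=(-1)^{d-1}x_2\cdots x_d\,\partial_1\cdots\partial_d\ell_P\ge0,
$$
which is a polynomial of degree at most $k+d$ in $x\in\mathcal S$.

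Fix a smooth, compactly supported $\chi\ge0$ that equals one on the support of $\mu$. Integration by parts gives
$$
\int\chi p\,\mathrm dy\ge1-C\gamma,\qquad\int\varsigma^2\chi p\,\mathrm dy\le C\gamma,
$$
where $C$ now denotes an ordinary constant. Bernstein's inequality in $L^1$, on a compact convex subset of the open simplex, gives $\int|\nabla(\chi p)|\,\mathrm dy\le Ck$. Hence the integral of $\chi p$ over $\{|\varsigma|\le a\}$ is at most $Cka$. Splitting the first integral at $|\varsigma|=a$ gives
$$
1-C\gamma\le Cka+C\gamma/a^2 .
$$
Take $a=1/(2Ck)$ to obtain $\gamma\ge ck^{-2}$. ∎

*Proof of Proposition 2.4.* In the coordinates $w_1,\dots,w_{d-1}$, put $\mathcal L=\partial_1^2-\sum_{j=2}^{d-1}\partial_1\partial_j$. The Bernstein basis is nonnegative, so $\mathcal LP\ge0$ for every $P\in\mathcal A_k$. This inequality passes to $L^2$ limits in the sense of distributions.

By symmetry, the Hessian of $A$ at the barycentre is $c(I+\mathbf 1\mathbf 1^\top)$, and $c>0$ because $0<\alpha<1$. There $\mathcal LA=c(4-d)<0$. So $A$ is not such a limit. ∎

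*Proof of Theorem 3.1.* We first show that $\bigcup_k\mathcal P_k$ is $L^2$-dense in $\mathcal A$. Any $B\in\mathcal A$ can be approximated by the maximum of $w_1,\dots,w_d$ and finitely many affine functions lying strictly below $B$. This maximum equals $w_i$ near $\mathbf u_i$. Convolution with a narrow symmetric density, within the affine hull of $\mathcal S$, gives a smooth member of $\mathcal A$. Approximate it in $C^2$ by polynomials and apply Lemma A.1.

Write $T=T_{\mathcal A}(A)$ and $T_n=\sqrt n(\mathcal P_{k_n}-A)\subseteq T$. By Theorem 2.1 and $b>1/(2r)$, there are $P_n\in\mathcal P_{k_n}$ with $\sqrt n\|P_n-A\|_2\to0$. Given $B\in\mathcal A$ and $t\ge0$, choose $B_n\in\mathcal P_{k_n}$ converging to $B$. For large $n$,
$$
\sqrt n\{(1-t/\sqrt n)P_n+(t/\sqrt n)B_n-A\}
$$
belongs to $T_n$, and it converges to $t(B-A)$. Every element of $T$ is thus a limit of elements of $T_n$.

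Let $\Pi_n$ and $\Pi$ be the projections onto $T_n$ and $T$. Since $T_n\subseteq T$, every $z\in L^2$ satisfies
$$
\|\Pi_nz-\Pi z\|_2^2\le\|z-\Pi_nz\|_2^2-\|z-\Pi z\|_2^2\to0 .
$$
Projections are contractions, so the convergence is uniform on compact sets. The same holds for the projections onto $\sqrt n(\mathcal A-A)$. Apply both sequences of projections to $\sqrt n(\widehat A_n-A)$. The extended continuous mapping theorem gives both assertions. ∎

*Proof of Corollary 3.2.* The error of an estimator is at least the distance from $A$ to its range. In a), the approximation error at degree $\lfloor n^b\rfloor$ would therefore be $O(n^{-1/2})$. At degree $k$ it would be $O(k^{-1/(2b)})$, contradicting Proposition 2.2. In b), Proposition 2.3 gives $k_n^{-2}=O(n^{-1/2})$. ∎

## References

Bondarenko, A., A. Prymak, and I. Shevchuk (2026). Convex polynomial approximation on the unit ball. arXiv:2611.21329.

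DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Berlin: Springer.

Fils-Villetard, A., A. Guillou, and J. Segers (2008). Projection estimators of Pickands dependence functions. *Canadian Journal of Statistics 36*, 369–382.

Gudendorf, G. and J. Segers (2012). Nonparametric estimation of multivariate extreme-value copulas. *Journal of Statistical Planning and Inference 142*, 3073–3085.

Konovalov, V. N. and D. Leviatan (2003). Shape preserving widths of Sobolev-type classes of $s$-monotone functions on a finite interval. *Israel Journal of Mathematics 133*, 239–268.

Kopotun, K. A., D. Leviatan, A. Prymak, and I. A. Shevchuk (2011). Uniform and pointwise shape preserving approximation by algebraic polynomials. *Surveys in Approximation Theory 6*, 24–74.

Marcon, G., S. A. Padoan, P. Naveau, P. Muliere, and J. Segers (2017). Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. *Journal of Statistical Planning and Inference 183*, 1–17. arXiv:1405.5228.

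Richberg, R. (1968). Stetige streng pseudokonvexe Funktionen. *Mathematische Annalen 175*, 257–286.

Shisha, O. (1965). Monotone approximation. *Pacific Journal of Mathematics 15*, 667–671.

Shvedov, A. S. (1982). Coconvex approximation of functions of several variables by polynomials. *Mathematics of the USSR-Sbornik 43*, 515–526.
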